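# Exponentially Fast Learning with Few Bits per Link: An Isoperimetric Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents in a network receives one private signal about an unknown binary state. An observer of all the signals would identify the state with error probability exponentially small in $n$. We ask how well connected the network must be to achieve this with few bits per link. Suppose that every set of $s\le n/2$ agents has at least $f(s)$ outgoing links. We prove that, in the worst case over such networks of bounded degree, the number of bits needed per link is of order $\sum_{j\le\log_2 n}1/f(2^j)$. This many bits on each link, in expectation over a schedule drawn independently of the data, reproduce the centralized Bayesian decision exactly. Conversely, on some networks any exponential decay of the error requires this many bits on the average link, even with randomization and arbitrary interaction. Bounded communication therefore guarantees exponentially fast learning if and only if $\sum_s 1/(sf(s))$ converges. In particular, cuts of size $\log s\,(\log\log s)^{1+\eta}$ are enough for every $\eta>0$, and cuts of size $\log s\,\log\log s$ are not.

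## I. Introduction

Decentralized detection and social learning study how agents with weak private signals can identify an unknown state. If real numbers can be exchanged, the agents add their log-likelihood ratios along a spanning tree, and the error probability decays exponentially in the number of agents. With finite messages, the outcome depends on the network. The decay remains exponential on stars [1] and on trees of bounded height [2]. On a line, which also models a learner with finite memory [3], one-bit messages give subexponential decay [4], and the same is true on regular trees [5], [6]. Kanoria and Montanari [5] asked which networks allow exponential decay. They described the question as wide open, particularly for networks of bounded or slowly growing degree, and listed graphs with loops among the open cases.

Related questions arise in distributed computation. Symmetric functions can be computed on a square grid with a linear number of transmissions [7]. Lower bounds for other topologies are usually obtained by applying a two-party bound across a cut [8], or by summing such bounds over many cuts [9]. These arguments have a clear limit in our problem. The signals of $s$ agents can be summarized in $O(\log s)$ bits, so once every set of $s$ agents has $\log s$ outgoing links, no individual cut is an obstacle.

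Our aim is to determine exactly which growth of cuts guarantees exponentially fast learning with bounded communication. For a lower bound $f$ on the size of cuts, put

$$\Sigma_f(n)=\sum_{j=0}^{\lfloor\log_2 n\rfloor}\frac1{f(2^j)}.\tag{1}$$

We show that every network obeying this lower bound can compute the centralized decision with an expected $O(\Sigma_f(n))$ bits on each link. When $\Sigma_f$ is unbounded, we construct such networks, of bounded degree, on which any positive error exponent costs $\Omega(n\Sigma_f(n))$ bits in total. The threshold thus lies strictly above the one suggested by individual cuts. The lower bound applies in particular to the fixed message alphabets of [5]. The upper bound controls the expected load of each link, or the total load of a deterministic protocol. It does not control the largest load in a single run.

The observation behind both bounds is that a sum of log-likelihoods is needed at many resolutions, and each resolution has a separate price. The $j$-th binary digit of a count can be computed using a fraction $O(1/f(2^j))$ of the links, on average over $j$. We prove that these prices must be added, even when only a crude estimate of the count is wanted. Lower bounds for approximate counting on a line are known in the streaming model [10], and information is charged scale by scale in the analysis of the coin problem in [11]. Our argument has to accumulate such charges across nested cycles. The networks we use are variants of the diamond graphs of Imase and Waxman [12].

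Section II describes the model. Section III gives the protocol. Section IV proves the matching lower bound and deduces the integral test, and Section V concludes.

## II. Preliminaries

### A. Agents and Signals

There is a set $V$ of $n\ge2$ agents and an unknown state $\theta\in\{0,1\}$. Given $\theta$, the agents receive independent signals with law $P_\theta$ on a set $\mathcal Y$. As in [5], we assume

**A1.** The set $\mathcal Y$ is finite, $P_0\ne P_1$, and both laws have full support.

The *centralized test* chooses the state with the larger likelihood given all $n$ signals. Its error probability under either state is at most $e^{-nC^*}$, where $C^*>0$ is the Chernoff information, and this exponent is optimal [13].

### B. Network and Communication Model

The agents are the vertices of a connected undirected graph $G=(V,E)$. For $A\subseteq V$, let $\partial A$ be the set of links with exactly one end in $A$.

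**Definition 1.** The network has *profile* $f$ if $|\partial A|\ge f(|A|)$ whenever $1\le|A|\le n/2$.

We consider functions with the following regularity.

**A2.** The function $f:[1,\infty)\to[1,\infty)$ is nondecreasing, $f(s)/s$ is nonincreasing, and $f(2)=1$.

A *schedule* is a finite list of directed links. At each step, the tail of the next link sends one bit to its head, computed from its own input and the bits it has received. In a *protocol*, a shared random seed, independent of the state and the signals, selects the schedule and the rules. At the end, a designated agent called the root outputs a decision. Since the schedule does not depend on the signals, silence and timing carry no information.

The *transcript* of a link is the sequence of bits sent over it. Deterministic protocols have the following *rectangle property*, which follows by induction along the schedule [14]. The inputs in $A$ and the transcripts on $\partial A$ determine the transcripts of all links meeting $A$. Moreover, for any partition of the agents, the inputs that produce given transcripts on the links between the parts form a product set.

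### C. Problem Formulation

The *load* of a link is the expected number of bits it carries, and the *cost* of a protocol is the sum of the loads. Its *error* is the larger of its error probabilities under the two states. We seek the communication needed for error $e^{-\varepsilon n}$, with $\varepsilon>0$ fixed, on networks with profile $f$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and entropies are in bits. Comparison with the law proportional to $2^{-\sqrt{|z|}}$ shows that every integer-valued random variable $D$ satisfies

$$H(D)\le C\big(1+\mathbb E|D|^{1/2}\big).\tag{2}$$

## III. Bayesian Decisions via Digit-by-Digit Counting

The likelihoods depend only on how often each signal occurs. It is therefore enough to compute $\sum_v x_v$ when each agent holds a bit $x_v$.

Let $j^*=\lfloor\log_2 n\rfloor$, and choose a *collector* $o\in V$ uniformly at random. Round $j=0,\dots,j^*$ starts with a set $R_j$ of *holders*, each with a bit $x_v^{(j)}$. Initially $R_0=V$ and $x_v^{(0)}=x_v$.

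In round $j$, take a subtree $T_j$ of $G$ containing $R_j\cup\{o\}$, and walk around it from $o$ back to $o$. Number the holders in order of first visit. A fair coin decides whether $R_{j+1}$ consists of the odd-numbered or the even-numbered holders. A register $y$, initially zero, travels along the walk. Each holder adds its bit to $y$ on the first visit. If it belongs to $R_{j+1}$, it then keeps the carry $x_v^{(j+1)}=\lfloor y/2\rfloor$ and replaces $y$ by $y\bmod2$.

Every carry is a bit and every transmitted value is at most 2, so each link of $T_j$ carries four bits. If $y_j$ is the value returned to $o$, then

$$\sum_{v\in R_j}x_v^{(j)}=y_j+2\sum_{v\in R_{j+1}}x_v^{(j+1)}.$$

Since $2^{j^*+1}>n$, the last carries vanish, and $o$ learns $\sum_vx_v=\sum_j2^jy_j$. However the trees are chosen from the earlier coins,

$$\mathbb P\big(v\in R_j\cup\{o\}\big)\le 2\cdot2^{-j}.\tag{3}$$

It remains to choose the trees. Give the links arbitrary lengths $\ell_e>0$ with total $\ell(E)$, and let $d$ be the resulting distance. For $0\le j<j^*$, let $\rho_j(v)$ be the least radius of a closed ball around $v$ containing at least $2^j$ agents. The next lemma combines a greedy choice of centers, as in [15], with the moat argument of [16].

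**Lemma 2.** Suppose $G$ has profile $f$. For each $j<j^*$ there is a set of centers such that every $v$ is within $4\rho_j(v)$ of a center, and the minimum spanning tree of the centers in the metric $d$ has length

$$M_j\le 8\ell(E)/f(2^j).$$

*Proof.* Write $\rho=\rho_j$. Scan the agents in increasing order of $\rho$, and make $v$ a center unless an earlier center is within $4\rho(v)$. Distinct centers then satisfy $d(u,u')>4\max\{\rho(u),\rho(u')\}$.

For $r>0$, join centers at distance at most $r$, and let $K(r)$ be the number of components. Kruskal's algorithm gives $M_j=\int_0^\infty(K(r)-1)\,dr$. To a component $\mathcal K$ associate the set

$$A_{\mathcal K}=\{v: d(u,v)-\rho(u)\le r/4\text{ for some }u\in\mathcal K\}.$$

These sets are disjoint, because centers in different components satisfy $\rho(u)+\rho(u')+r/2<d(u,u')$. Each contains at least $2^j$ agents. Hence $|\partial A_{\mathcal K}|\ge f(2^j)$ whenever $K(r)\ge2$.

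Let $\phi(v)=\min_u(d(u,v)-\rho(u))$, the minimum being over centers. Suppose a link $vw$ has $v\in A_{\mathcal K}$ and $w\notin A_{\mathcal K}$. By disjointness, the center attaining $\phi(v)$ is in $\mathcal K$, so $\phi(v)\le r/4<\phi(v)+\ell_{vw}$. Each orientation of a link is thus counted only for $r$ in an interval of length $4\ell_{vw}$. Integrating gives $f(2^j)M_j\le8\ell(E)$. ∎

The holders must also be connected to the centers. The following lemma bounds the length this takes.

**Lemma 3.** The numbers $\alpha_j=2^{-j}\sum_v\rho_j(v)$ satisfy $\sum_{j<j^*}\alpha_j\le C\,\Sigma_f(n)\,\ell(E)$.

*Proof.* Fix $j<j^*$ and let $l=\max\{j-4,0\}$. Assign each agent $v$ to a level-$l$ center within $4\rho_l(v)$. Take a tour of these centers of length at most $2M_l$, and order the agents cyclically according to the positions of their centers.

Consider the window of $2^{j+1}\le n$ consecutive agents starting at $v$. Let $t(v)$ be the length of the part of the tour that it spans, and let $\bar\rho(v)$ be its average value of $\rho_l$. At least half of its members have $\rho_l\le2\bar\rho(v)$, so

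$$\rho_j(v)\le4\rho_l(v)+t(v)+8\bar\rho(v).$$

Summing over $v$ gives $\sum_v\rho_j(v)\le12\sum_v\rho_l(v)+2^{j+2}M_l$. Thus $\alpha_j\le\frac34\alpha_{j-4}+4M_{j-4}$ for $j\ge4$. For $j<4$ we get $\alpha_j\le4M_0$, since $\rho_0=0$. Sum over $j$ and apply Lemma 2. ∎

We now pass from lengths to loads by duality, a device familiar from oblivious routing [17].

**Theorem 4.** Under (A1) and (A2), every network with $n$ agents and profile $f$ has a protocol in which all agents learn the outcome of the centralized test and every link has load at most $C|\mathcal Y|\,\Sigma_f(n)$. There is also a deterministic such protocol of cost at most $C|\mathcal Y|\,\Sigma_f(n)\,|E|$.

*Proof.* Fix positive lengths. In round $j$, put $j'=\min\{j,j^*-1\}$. Connect the level-$j'$ centers to each other and connect each member of $R_j\cup\{o\}$ to a nearest center. Let $T_j$ be a spanning tree of the resulting subgraph. By (3), its expected length is at most $M_{j'}+8\alpha_{j'}$. By Lemmas 2 and 3, some outcome of the random choices gives bit counts $b_e$ with

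$$\sum_e\ell_eb_e\le C\,\Sigma_f(n)\,\ell(E).$$

There are finitely many counting protocols of the form described, so this also holds for nonnegative lengths. The minimax theorem yields a distribution over these protocols with $\mathbb E\,b_e\le C\Sigma_f(n)$ for every $e$. Taking $\ell_e=1$ gives the deterministic statement.

Run the counting protocol once for each signal value, with the same collector. The collector performs the centralized test and announces the outcome along a spanning tree. This adds at most $1\le\Sigma_f(n)$ to each load. ∎

A single run puts $O(|\mathcal Y|\log n)$ bits on any link. By a Chernoff bound and a union bound, a batch of $C\log^2n$ tests can therefore be scheduled deterministically so that every link carries $O(|\mathcal Y|\Sigma_f(n))$ bits per test.

## IV. Limits of Distributed Learning

We now show that the sum (1) is necessary even for an arbitrarily small positive exponent. Fix $f$ and an integer $m$ with $\Sigma=\Sigma_f(m)\ge256$.

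For $q\ge0$, let $t_q$ be the number of integers $j\in[0,\log_2m]$ with $2^{q-1}<f(2^j)\le2^q$. Then $\Sigma/2\le\sum_qt_q2^{-q}\le\Sigma$. The indices with $t_q<\sqrt{\Sigma2^q}$ contribute at most $4\sqrt\Sigma$ to this sum. Let $q_1<\dots<q_k$ be the other indices, and set

$$w_i=2^{q_i},\qquad J_i=\lfloor t_{q_i}/16\rfloor,\qquad N_i=2^{8J_i},\qquad S=\sum_{i=1}^k J_i/w_i.$$

Since $t_{q_i}/32\le J_i\le t_{q_i}/16$, we have

$$\Sigma/128\le S\le\Sigma/16,\qquad J_i\ge\sqrt{Sw_i}/8.\tag{4}$$

We build graphs with a left and a right terminal. A *chain of stage* $0$ is a path with two links, whose middle vertex is called a *sensor*. Put $w_0=1$. For $i\ge1$, a *bead of stage* $i$ consists of $w_i/w_{i-1}$ chains of stage $i-1$ in parallel. A *chain of stage* $i$ consists of $N_i$ such beads in series, and has $s_i=w_iN_1\cdots N_i$ sensors. The links of a chain fall into *columns* according to their distance from the left terminal, with $w_i$ links in each column.

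The chain of stage $k$ is the *skeleton*, and its vertices other than sensors are *junctions*. To obtain the network $G_m$, replace each junction of degree $d$ by a *cloud* of $d$ agents, each taking over one of its links. Connect each cloud by a graph of bounded degree in which every set of at most half the vertices has at least as many outgoing edges as vertices. Such expanders exist in every size [18]. Then $G_m$ has $n=3s_k$ agents, and its degrees are bounded by an absolute constant.

**Lemma 5.** The network $G_m$ has profile $f$, and $n\le m$.

*Proof.* Since $t_{q_i}\ge16\cdot2^{q_i/2}\ge6+4q_i$,

$$\log_2(4w_is_i)\le2+2q_i+\tfrac12\sum_{q\le q_i}t_q\le\sum_{q\le q_i}t_q-1.$$

The right side is the largest $j$ counted by $t_{q_i}$. Therefore $f(4w_is_i)\le w_i$ and $n\le m$.

Let $1\le|A|\le n/2$ and $b=|\partial A|$. If $b\ge w_k$, then $b\ge f(n)$ and we are done. Otherwise, let $i\ge0$ be the least index with $b<w_{i+1}$.

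Move the minority of each cloud to the other side of the cut. By expansion, this moves at most $b$ agents and leaves a cut of the skeleton with at most $b$ links. The terminals of a bead of stage $i+1$ are joined by $w_{i+1}$ edge-disjoint paths, so the terminals of all these beads lie on one side. The other side lies in the interiors of at most $b$ chains of stage $i$.

If $i=0$, this gives $|A|\le2b$, and $f(2b)\le b$ by (A2). If $i\ge1$, it gives $|A|\le b+3bs_i\le4bs_i$. Since then $b\ge w_i$, we obtain $f(|A|)\le(b/w_i)f(4w_is_i)\le b$. ∎

Exponentially small error forces a protocol to be correct on very atypical inputs. The next lemma makes this precise.

**Lemma 6.** For every $\varepsilon>0$ there is $\gamma\in(0,1/2)$, depending only on $\varepsilon,P_0,P_1$, such that the following holds for large $n$. A protocol on $G_m$ with cost $T$ and error at most $e^{-\varepsilon n}$ yields a deterministic protocol on the skeleton that sends at most $3T+2n$ bits. In it, only the sensors have inputs, one bit each. The left terminal outputs 1 whenever at most a fraction $\gamma$ of the bits are zero, and outputs 0 whenever at most a fraction $\gamma$ are one.

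*Proof.* By (A1), for small $\delta>0$ there are laws $Q_0,Q_1$ with $P_\theta=(1-\delta)Q_\theta+\delta Q_{1-\theta}$. Give each agent an independent bit that equals $\theta$ with probability $1-\delta$. Add to the seed an independent sample from each of $Q_0,Q_1$ for every agent, and let the agent's bit select its signal.

By Markov's inequality, some seed uses at most $3T$ bits and has error probabilities summing to at most $6e^{-\varepsilon n}$. Choose $\delta$, and then $\gamma$, so that $\delta^\gamma(1-\delta)\ge e^{-\varepsilon/2}$. Every bit vector with at most $\gamma n$ entries different from $\theta$ then has probability at least $e^{-\varepsilon n/2}$. For large $n$ it must lead to the decision $\theta$.

Now let each sensor send its bit to its two neighbors, who use it as their own. Forward the decision to the left terminal and contract the clouds. These changes add at most $2n$ bits. ∎

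### A. Information Analysis

Fix the protocol given by Lemma 6, and let $B$ be its average number of bits per link of the skeleton.

We run it on a random input whose density fluctuates at many scales. Let $\tau\ge1$ be a constant to be chosen, assume $S\ge\tau$, and put

$$\sigma_i^2=\frac{\tau}{Sw_i},\qquad\text{so that}\qquad\sum_i\sigma_i^2J_i=\tau.\tag{5}$$

In a chain of stage $i\ge1$, identify bead $t$ with $[t-1,t]$. An *interval of level* $j$ is a dyadic subinterval of $[0,N_i]$ of length $2^j$. The levels $J_i<j\le2J_i$ are *active*. Each interval $I$ of an active level, in each chain, receives an independent uniform sign $\xi_I$.

We assign numbers $p\in[0,1]$ from the top down. The skeleton gets $\gamma/2$. A chain $X$ passes its value $p(X)$ to its longest interval. The left and right halves of an active interval $I$ get

$$p_I\pm\sigma_i\,p_I(1-p_I)\,\xi_I.$$

Other intervals pass their value to both halves, and a bead passes its value to its chains. Finally, each sensor independently takes the bit $x=0$ with the probability $p$ of its chain.

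Along the way to a fixed sensor, $p$ is a martingale. An active step multiplies $p(1-p)$ by $u\pm u'$, where $u=1-\sigma_i^2p(1-p)$ and $u'=\sigma_i(1-2p)$. Since

$$\Big(\tfrac12\sqrt{u+u'}+\tfrac12\sqrt{u-u'}\Big)^2\le u-u'^2/4=1-\sigma_i^2/4,$$

equation (5) shows that every sensor satisfies

$$\mathbb E[xp]=\mathbb E[p(1-p)]\le\mathbb E\sqrt{p(1-p)}\le e^{-\tau/8}.\tag{6}$$

For a set $A$ of vertices, let $a(A)$ be the least number of ones in $A$ among all inputs that produce the observed transcripts on $\partial A$. This is the number of ones that those transcripts certify. It is at most the true number of ones in $A$. For disjoint sets,

$$a(A\cup A')\le a(A)+a(A'),\tag{7}$$

because the rectangle property lets us substitute a minimizing input first on $A$ and then on $A'$.

For a chain $X$ of stage $i$, define its *certified density* by $\mu(X)=a(\text{interior of }X)/s_i\in[0,1]$. If $i\ge1$, let $A_t$ be the set of its interior vertices strictly to the left of the right terminal of bead $t$. Put $\psi_0=0$ and $\psi_t=a(A_t)N_i/s_i$. Then $\psi_{N_i}=N_i\mu(X)$, and (7) gives

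$$\psi_t-\psi_{t-1}\le\text{the average of }\mu(X')\text{ over the chains }X'\text{ forming bead }t.\tag{8}$$

In particular, these increments are at most 1, although they may be very negative.

Let $\mathcal G_i$ consist of the signs of all stages above $i$, together with the transcripts on the first and last columns of all chains of stage $i$. Then $\mathcal G_{i-1}$ determines $\mathcal G_i$ and all the values $\psi_t$ of stage $i$. Define

$$h(X)=\frac1{N_i}\sum_{t=1}^{N_i}H\big(\lfloor\psi_t\rfloor\mid\mathcal G_i\big),$$

and let $h_i$ be the average of $h(X)$ over the chains of stage $i$. The following lemma shows that the entropies of the different stages add up.

**Lemma 7.** We have $\sum_{i=1}^kh_i/w_i\le B+C$.

*Proof.* Let $Z_z$ be the transcripts on column $z$ of the skeleton, and let $Z_{z,X}$ be the part lying in a chain $X$. Given the signs above stage $i$, the inputs of distinct chains of stage $i$ are independent. By the rectangle property, they remain independent given $\mathcal G_i$, and so do the variables $Z_{z,X}$. Hence

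$$H(Z_z)\ge\sum_{i=1}^kI(Z_z;\mathcal G_{i-1}\mid\mathcal G_i)\ge\sum_{i=1}^k\sum_XI(Z_{z,X};\mathcal G_{i-1}\mid\mathcal G_i),\tag{9}$$

where $X$ ranges over the $w_k/w_i$ chains of stage $i$ that meet the column.

Suppose the column passes through bead $t$ of $X$. Let $A$ be the set of interior vertices of $X$ to its left, and put $\varphi=a(A)N_i/s_i$. This is a function of $Z_{z,X}$ and $\mathcal G_i$. The corresponding term of (9) is therefore at least

$$H\big(\lfloor\psi_t\rfloor\mid\mathcal G_i\big)-H\big(\lfloor\varphi\rfloor-\lfloor\psi_t\rfloor\big).$$

By (7), $\varphi\le\psi_{t-1}+1$ and $\psi_t\le\varphi+1$. Thus $|\varphi-\psi_t|\le2+\psi_{t-1}-\psi_t$, and the average of this bound over $t$ is at most 2. By (2), the subtracted entropy is at most $C$ on average. Averaging (9) over $z$ gives $w_kB\ge\sum_i(w_k/w_i)(h_i-C)$. Finally, $\sum_i1/w_i\le2$. ∎

### B. Communication Cost Analysis

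By (6), the certified density of a sensor is nearly orthogonal to $p$. For the whole skeleton it is not, because the protocol must certify many ones. We show that this change can only come about if the entropies $h_i$ are large.

Fix a chain $X$ of stage $i\ge1$, and drop the index $i$ from $N,J,\sigma,\mathcal G$. Let $\mu_I\le1$ be the slope of $\psi$ between the endpoints of an interval $I$. Write $\mu_I+\Delta_I$ and $\mu_I-\Delta_I$ for the slopes of its left and right halves, and put

$$\nu_I=2-\mu_I,\qquad Y_I=\tfrac12\big[(\mu_I+\Delta_I)^+-(\mu_I-\Delta_I)^+\big].$$

The symbol $\mathbf E$ includes an independent, uniformly random bead $t$ of $X$. A subscript $j$ refers to the interval of level $j$ containing that bead. Note that $\mathbf E\,\nu_j=2-\mathbb E\mu(X)\le2$.

The function $\Phi(\mu)=(\mu^+)^2+1/(2-\mu)$ is convex and increasing on $(-\infty,1]$, with values in $(0,2]$. Averaging it over the two halves of an interval gives

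$$V_j:=\mathbf E\,\Phi(\mu_{j-1})-\mathbf E\,\Phi(\mu_j)\ge\mathbf E\,Y_j^2+\mathbf E\big[\Delta_j^2/\nu_j^3\big].\tag{10}$$

Let $V(X)=\sum_{j=1}^{8J}V_j$, and let $\bar b(X)$ be the average number of bits per column of $X$.

**Lemma 8.** Let $\lambda=2^\kappa$ with $\kappa\ge2$ an integer, and suppose $\lambda2^{-J}\le\sigma\le\lambda^{-5}$. Then

$$\mathbb E[\mu(X)p(X)]-\mathbf E[\mu_0^+p_0]\le C\lambda^{-1/8}\big(\sigma^2J+V(X)\big)+C\lambda^2\sigma^2\big(h(X)+2^{-J}\bar b(X)\big).$$

*Proof.* By convexity, the average of $\mu^+p$ over the halves of an active interval $I$ is at least $\mu_I^+p_I+\sigma p_I(1-p_I)\xi_IY_I$. For other intervals it is at least $\mu_I^+p_I$. So the left side of the claim is at most

$$\sigma\sum_{j=J+1}^{2J}\big|\mathbf E[p_j(1-p_j)\xi_jY_j]\big|.\tag{11}$$

We will estimate $Y_j$ from data that are nearly independent of $\xi_j$.

Put $\omega_j=\sum_{l=1}^{8J}2^{-|l-j|/2}(1+V_l/\sigma^2)$. Then $\omega_j\ge1+V_j/\sigma^2$ and

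$$\sum_{j=1}^{8J}\omega_j\le C\big(J+V(X)/\sigma^2\big).\tag{12}$$

Hölder's inequality and (10) give

$$\mathbf E|\Delta_l|^{1/2}\le V_l^{1/4}(\mathbf E\,\nu_l)^{3/4}\le2\sqrt\sigma\,(1+V_l/\sigma^2).\tag{13}$$

Let $\psi^{(l)}$ be the linear interpolation of $\psi$ at the multiples of $2^l$. On an interval $I$ of level $l$,

$$|\psi^{(l-1)}-\psi^{(l)}|\le2^{l-1}|\Delta_I|.\tag{14}$$

*Step 1: a coarse sketch.* Let $U^{(l)}$ list the integers $\lfloor\psi_t/(\sigma2^l)\rfloor$ at the multiples $t$ of $2^l$. Given $U^{(l)}$, each entry of $U^{(l-1)}$ at an old point has two possible values. The entry at the midpoint of $I$ differs by at most $2+|\Delta_I|/\sigma$ from the sum of the entries of $U^{(l)}$ at the endpoints. Also, $\mathcal G$ determines $U^{(8J)}$. So (2), (13) and the chain rule give

$$H(U^{(l)}\mid\mathcal G)\le CN2^{-l}\omega_l.\tag{15}$$

Fix an active level $j$. Put $r=\sigma2^j$, $U=U^{(j+\kappa)}$ and $\Omega_j=\omega_{j-\kappa}+\omega_j+\omega_{j+\kappa}$. The hypothesis ensures that $\kappa\le J$ and $r\ge\lambda$. Let $g$ be the linear interpolation of $\lambda rU$, so that $|g-\psi^{(j+\kappa)}|\le\lambda r$. By (13), (14) and subadditivity of the square root, $\mathbf E|g_t-\psi_t|^{1/2}\le3\sqrt{\lambda r}\,\Omega_j$. Hence

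$$\mathbf P\big(|g_t-\psi_t|>\lambda^5r\big)\le3\lambda^{-2}\Omega_j.\tag{16}$$

*Step 2: low entropy sharpens the sketch.* Let $\pi_t$ be the conditional law of $\psi_t$ given $\mathcal G$, and put $m_t(z)=\pi_t([\psi_t-z,\psi_t+z])$. Call $t$ *crowded* at level $j$ if $m_t(4\lambda^5r)\ge2m_t(r/\lambda)$. Let $e_j$ be the probability of this event for a uniform $t$.

The two radii differ by a factor $2^{6\kappa+2}$, and both are at least 1. Telescoping the logarithms of $m_t$ shows that $t$ is crowded at no more than $(6\kappa+2)\log_2(1/m_t(1))$ active levels. Since $\mathbb E\log_2(1/m_t(1))\le H(\lfloor\psi_t\rfloor\mid\mathcal G)$,

$$\sum_je_j\le(6\kappa+2)\,h(X).\tag{17}$$

Let $\hat\psi_t$ be the smallest median of $\pi_t$ restricted to $[g_t-2\lambda^5r,\,g_t+2\lambda^5r]$, or $g_t$ if this window has no mass. It is a function of $(\mathcal G,U)$. Suppose $t$ is not crowded and $|g_t-\psi_t|\le\lambda^5r$. Then more than half the mass of the window is within $r/\lambda$ of $\psi_t$, and so is the median. By (16),

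$$\mathbf P\big(|\hat\psi_t-\psi_t|>r/\lambda\big)\le3\lambda^{-2}\Omega_j+e_j.\tag{18}$$

*Step 3: from typical points to endpoints.* To estimate $Y_j$ we need $\psi$ at the multiples of $2^{j-1}$. Let $D$ be a uniform interval of level $j-1$, with left endpoint $t_0$. Let $D'$ be its leftmost subinterval of level $j-\kappa$, and let $t'$ be a uniform bead of $D'$. The law of $t'$ is at most $\lambda$ times the uniform law.

Consider the event $\Gamma=\{\nu_{D'}\le\nu_D+1\}$. The difference $\nu_D-\nu_{D'}$ is the sum of $\Delta_I$ over the intervals containing bead $t'$ at levels $j-\kappa+1,\dots,j-1$. By (13),

$$\mathbb P(\Gamma^c)\le\mathbb E|\nu_D-\nu_{D'}|^{1/2}\le2\lambda^{3/2}\sqrt\sigma\,\omega_j\le2\Omega_j/\lambda.$$

Next let $I$ be the interval of level $l\le j-\kappa$ containing bead $t'$. Then $\mathbb E[\nu_I1_\Gamma]=\mathbb E[\nu_{D'}1_\Gamma]\le3$ and $\mathbb E[\Delta_I^2/\nu_I^3]\le\lambda V_l$. Hölder's inequality gives $\mathbb E[|\Delta_I|^{1/2}1_\Gamma]\le3(\lambda V_l)^{1/4}$. Summing over $l$ with (14),

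$$\mathbb E\big[|\psi_{t'}-\psi^{(j-\kappa)}_{t'}|^{1/2}1_\Gamma\big]\le3\lambda^{1/4}\sqrt{r/\lambda}\;\Omega_j.\tag{19}$$

Draw $u$ uniformly from $\{1,\dots,2^{j-\kappa-1}\}$, independently of everything else. Define

$$\tilde\psi_{t_0}=2\hat\psi_{t_0+u}-\hat\psi_{t_0+2u},\qquad\tilde\psi_N=\psi_N.$$

Since $\psi^{(j-\kappa)}$ is linear on $D'$, the same extrapolation applied to $\psi^{(j-\kappa)}$ returns $\psi_{t_0}$ exactly. The laws of $t_0+u$ and $t_0+2u$ are each at most twice that of $t'$. Combining (18), (19) and the bound on $\mathbb P(\Gamma^c)$, and using $\min\{1,z\}\le\sqrt z$, we get

$$\mathbb E\min\{1,|\tilde\psi_{t_0}-\psi_{t_0}|/r\}\le C(\lambda^{-1/4}\Omega_j+\lambda e_j).\tag{20}$$

Put $K=\lambda^{1/8}$. Let $\tilde Y_I$ be computed like $Y_I$ but from $\tilde\psi$, and then clipped to $[-K\sigma,K\sigma]$. The quantity $Y_I$ depends on three values of $\psi$, with Lipschitz constant at most $2\sigma/r$ in each. Clipping $Y_I$ changes it by at most $Y_I^2/(K\sigma)$. So (10) and (20) give

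$$\mathbf E|Y_j-\tilde Y_j|\le\frac{V_j}{K\sigma}+CK\sigma(\lambda^{-1/4}\Omega_j+\lambda e_j)\le C\sigma(\lambda^{-1/8}\Omega_j+\lambda^{9/8}e_j).\tag{21}$$

*Step 4: the estimate knows little about the signs.* Call the first and last $2^{6J}$ beads of $X$ its *margins*, and the rest its *middle*. Each margin contains a column carrying at most $2^{2J}\bar b(X)$ bits. Fix these two columns.

Let $\mathcal O$ consist of the signs of the higher stages, the signs of $X$ above level $j$, and the bits of all sensors of the skeleton outside the middle of $X$. The level-$j$ signs in the middle are independent of each other and of $\mathcal O$. By the rectangle property, $\mathcal O$ and the transcripts on the two columns determine $\mathcal G$. Therefore, summing over the level-$j$ intervals in the middle,

$$\sum_II(\xi_I;\mathcal O,\mathcal G,U)\le2^{2J+1}\bar b(X)+H(U\mid\mathcal G).$$

The chain has $N2^{-j}\ge2^{6J}$ intervals of level $j$. By (15), the right side divided by their number is at most $2^{1-4J}\bar b(X)+C\Omega_j/\lambda$.

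Now $p_I(1-p_I)\tilde Y_I$ is a function of $(\mathcal O,\mathcal G,U,u)$ bounded by $K\sigma$. The margins contain a fraction $2^{1-2J}$ of the intervals. Pinsker's and Jensen's inequalities give

$$\big|\mathbf E[p_j(1-p_j)\xi_j\tilde Y_j]\big|\le CK\sigma\big(\lambda^{-1/2}\Omega_j+4^{-J}(1+\bar b(X))\big).\tag{22}$$

Add (21) and (22), and use $4^{-J}\le\lambda^{-1/2}$. The $j$-th term of the sum in (11) is then at most

$$C\sigma\big(\lambda^{-1/8}\Omega_j+\lambda^{9/8}e_j+\lambda^{1/8}4^{-J}\bar b(X)\big).$$

Summing over the $J$ active levels with (12) and (17) proves the lemma. ∎

The terms $V(X)$ telescope over the stages, and Lemma 7 controls the terms $h(X)$. This yields the lower bound.

**Theorem 9.** Assume (A1) and (A2). For every $\varepsilon>0$ there are $c>0$ and $\Sigma_0$, depending only on $\varepsilon,P_0,P_1$, with the following property. If $\Sigma_f(m)\ge\Sigma_0$, then every protocol on the $n$-agent network $G_m$ with error at most $e^{-\varepsilon n}$ has cost at least

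$$c\,n\,\Sigma_f(m)\ \ge\ c\,n\,\Sigma_f(n).$$

*Proof.* By (4), $n\ge N_1$ is large when $\Sigma$ is, so Lemma 6 applies. Let $F_i$ be the average of $\mathbb E[\mu(X)p(X)]$ over the chains of stage $i$. At stage 0 we have $\mu(X)\le x$, so $F_0\le e^{-\tau/8}$ by (6).

The expected fraction of zero bits is $\gamma/2$, so the left terminal outputs 1 with probability at least $1/2$. When it does, every input with the same transcripts on the end columns also leads to the output 1. Each such input has more than a fraction $\gamma$ of ones, so the skeleton has certified density above $\gamma$. Hence $F_k\ge\gamma^2/4$.

For fixed $\tau$ and $\lambda$, the hypothesis of Lemma 8 holds at every stage once $S$ is large. Indeed, (4) and (5) give $\sigma_i\le\sqrt{\tau/S}$, $\sigma_i\ge1/(8J_i)$ and $J_i\ge\sqrt S/8$.

By (8), the average of $\mathbf E[\mu_0^+p_0]$ over the chains of stage $i$ is at most $F_{i-1}$. By (8) and Jensen's inequality, the average of $\mathbf E\,\Phi(\mu_0)$ at stage $i$ is at most the average of $\mathbb E\,\Phi(\mu(X))$ at stage $i-1$. The stage averages of $V(X)$ therefore sum to at most 2. The average of $\bar b(X)$ at stage $i$ is $w_iB$, and $\sum_i2^{-J_i}\le C$ by (4).

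Now average Lemma 8 over the chains of each stage and sum over the stages. Using (5) and Lemma 7, we obtain

$$\frac{\gamma^2}4-e^{-\tau/8}\le F_k-F_0\le C\lambda^{-1/8}(\tau+2)+C\lambda^2\,\frac{\tau(B+1)}S.$$

Choose $\tau$ so that $e^{-\tau/8}\le\gamma^2/16$. Then choose $\lambda$ so that the first term on the right is at most $\gamma^2/16$. It follows that $B+1\ge c'S$, where $c'>0$ depends only on $\gamma$.

The skeleton has $2n/3$ links, so the cost $T$ of the original protocol satisfies $3T+2n\ge2nB/3$. Since $S\ge\Sigma/128$, the claim follows for large $\Sigma$. ∎

Theorems 4 and 9 match up to a factor independent of $f$ and $n$. Together they give the integral test.

**Theorem 10.** Under (A1) and (A2), the following are equivalent.

1. $\sum_{s\ge1}1/(sf(s))<\infty$.
2. There is a constant $B$ such that every network with profile $f$ can perform the centralized test with load at most $B$ on every link.
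3. For each $d$ there are $B,\varepsilon>0$ such that every sufficiently large network with profile $f$ and degrees at most $d$ has a protocol with cost at most $Bn$ and error at most $e^{-\varepsilon n}$.

*Proof.* By Cauchy condensation, statement 1 says that $\Sigma_f$ is bounded. It implies statement 2 by Theorem 4. Statement 2 implies statement 3 with $\varepsilon=C^*$. If $\Sigma_f$ is unbounded, the networks $G_m$ contradict statement 3, by Lemma 5 and Theorem 9. ∎

There is thus no intermediate regime. A profile either guarantees the exact Bayesian decision with bounded communication, or admits networks on which bounded communication gives only subexponential decay. For example, if $f(s)$ is of order $\log^a s$, the worst-case number of bits per link is of order $\log^{1-a}n$ for $0\le a<1$, of order $\log\log n$ for $a=1$, and bounded for $a>1$.

## V. Conclusion

We determined, up to constant factors, the communication that exponentially fast learning requires on the hardest networks with a given isoperimetric profile. A convergent series separates the profiles for which a bounded number of bits per link is always enough from those for which it is not. The hard networks may have ample capacity across every cut. They fail because counting must be paid for again at every scale.

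Two questions remain open. The first is whether convergence of the series also gives a bounded number of bits on every link in a single deterministic run. The second is to characterize the communication needed on each individual network, rather than on the worst network with a given profile.
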